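# Preservers of Symmetric and Non-Symmetric Cone Separation via Bishop-Phelps Cones in Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether two cones can be strictly separated by a Bishop-Phelps cone depends on the norm. We ask whether, conversely, the separable pairs of cones determine the norm, and we answer this for real normed spaces of dimension at least three. For non-symmetric separation they do: every bijection of rays that preserves it is induced by a linear isometry. For symmetric separation they do not. Its preservers are linear maps composed with Lorentz boosts, and any countably many equivalent norms have, after arbitrarily small perturbations, the same separable pairs up to a relabelling of rays. On the other hand, a separable space shares its symmetric separation with at most countably many isometry types. This follows from a gap theorem whose optimal constant, in every dimension, is $\sqrt{1-16\cos^2(3\pi/7)}$.

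**Mathematics subject classifications (MSC 2020):** 46B04, 46B40, 46N10, 52A21, 20H10

## 1 Introduction

The separation of (not necessarily convex) cones by **Bishop-Phelps cones**
$$C(x^*,\alpha):=\{x\in X\mid x^*(x)\ge\alpha\|x\|\},\qquad \|x^*\|_*>\alpha>0,$$
is a basic tool for scalarization in vector optimization (see, e.g., [7], [8], [10], [12]). Unlike separation by hyperplanes, it is sensitive to the choice of the norm (see [8, Sec. 3]). We determine how much information about the norm it carries.

Throughout, $X$ and $Y$ are real normed spaces of dimension at least three, not necessarily complete. For a non-trivial cone $C\subseteq X$, let $B_C$ be its intersection with the unit sphere $\mathbb S_X$, and put $S_C:=\operatorname{conv}B_C$ and $S_C^0:=\operatorname{conv}(B_C\cup\{0\})$. García-Castaño, Günther, Melguizo Padial and Tammer [7] compare two conditions on a pair $(C,K)$ of non-trivial cones:
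$$\text{(N)}\quad 0\notin\operatorname{cl}(S_C-S_K^0),\qquad\qquad \text{(S)}\quad 0\notin\operatorname{cl}(S_C-S_K).$$
Condition (N) describes **non-symmetric separation**. It holds if and only if there is a Bishop-Phelps cone with $\inf_{B_C}x^*>\alpha$ and $K\cap C(x^*,\alpha)=\{0\}$ (see [7, Th. 4.1]). Condition (S) describes the **symmetric separation** introduced in [7]. By [7, Prop. 3.3],
$$(C,K)\text{ satisfies (S)}\iff (C,K)\text{ or }(K,C)\text{ satisfies (N)}.\tag{1.1}$$
Thus (S) only forgets which of the two cones lies inside the separating cone. We shall see that this is enough to lose the norm.

**Definition 1.1.** Let $T:\mathbb S_X\to\mathbb S_Y$ be a bijection, and put $T[C]:=\mathbb R_+\cdot T(B_C)$. We call $T$

- an **N-preserver** if, for all non-trivial cones $C,K\subseteq X$, the pair $(C,K)$ satisfies (N) exactly when $(T[C],T[K])$ does;
- an **S-preserver** if the same holds with (S) in place of (N).

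The spaces $X$ and $Y$ are **S-equivalent** if an S-preserver exists. No continuity of $T$ is assumed.

Our main results are the following.

- The N-preservers are exactly the restrictions of surjective linear isometries (Theorem 3.2).
- The S-preservers are exactly the maps induced by linear isomorphisms between the epigraphs of the norms. Each is a Lorentz boost followed by a linear map (Theorem 3.1, Corollary 3.1).
- Any sequence of equivalent norms becomes a sequence of S-equivalent norms after arbitrarily small perturbations. In particular, one S-equivalence class can be dense in the Banach-Mazur compactum (Theorem 4.1, Corollary 4.1).
- Many classical spaces are nevertheless determined by (S), and a separable space is never S-equivalent to uncountably many isometry types (Theorems 5.1 and 5.3). The latter rests on a sharp gap theorem (Theorem 5.2).

**Remark 1.1.** Theorem 3.1 is a relative of classical extension theorems in Möbius geometry (see [16]), and we derive it from the local fundamental theorem of projective geometry [1], [18]. It connects our question with isomorphisms of "ice cream" cones. These are known for the spaces $\ell_p^n$ by work of Loewy and Schneider [15], Gowda and Trott [9], and Ito and Lourenço [11]. For general normed spaces, those that are also isometries are described in [4, Prop. 4.10].

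The centres used below are the interior projective centres that Kelly and Straus [13] studied for plane convex curves (see also [14]). The proof of Theorem 4.1 adapts the ping-pong construction of invariant convex cones (cf. Benoist [3]). Lemma 5.1 uses a rescaling idea familiar from characterizations of ellipsoids (cf. [19]). Theorem 5.2 is of the same nature as the projective Margulis lemma [6], which treats general discrete groups with a constant depending on the dimension. We know of no earlier versions of Theorems 4.1, 5.2 and 5.3.

Section 2 introduces norm cones, boosts and centres. Section 3 describes the preservers. Section 4 constructs large S-equivalence classes, and Section 5 bounds their size. Section 6 contains concluding remarks.

## 2 Preliminaries in Real Normed Spaces

### 2.1 Norm cones and order isomorphisms

We write $\mathbb B_X$ for the closed unit ball, $\mathbb P$ for the set of positive reals, and $X\cong Y$ if $X$ and $Y$ are linearly isometric. Equip $\widehat X:=X\times\mathbb R$ with the norm $\|(x,t)\|=\|x\|+|t|$. Put $\hat x:=(x,1)$ and, for $A\subseteq X$, $\operatorname{cone}A:=\mathbb R_+\cdot\{\hat x\mid x\in A\}$. The **norm cone** of $X$ is
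$$E_X:=\operatorname{cone}\mathbb B_X=\{(x,t)\mid \|x\|\le t\}.$$
An **order isomorphism** is a linear bijection $L:\widehat X\to\widehat Y$ with $L(E_X)=E_Y$.

Such an $L$ is bounded. Indeed, $\|w\|\le1$ if and only if $\hat0\pm w\in E_X$, and this gives $\|L\|\le\|L\hat 0\|$. The same applies to $L^{-1}$. Hence the formula
$$L\hat x=\mu(x)\,\widehat{[L]x},\qquad 0<\mu(x)\le2\|L\|,\tag{2.1}$$
defines a homeomorphism $[L]:\mathbb B_X\to\mathbb B_Y$. It maps $\mathbb S_X$ onto $\mathbb S_Y$ and segments onto segments.

### 2.2 Boosts and centres

Let $u\in X$ and $u^*\in X^*$ satisfy $u^*(u)=1$, and let $Z:=\ker u^*$. On $\widehat X$ we use the coordinates
$$\langle p,q,z\rangle:=((p-q)u+z,\;p+q),\qquad p,q\in\mathbb R,\ z\in Z.$$
The **boosts** along $(u,u^*)$ are the maps $\Lambda_s\langle p,q,z\rangle:=\langle e^sp,e^{-s}q,z\rangle$, $s\in\mathbb R$.

**Definition 2.1.** A point $a\in\operatorname{int}\mathbb B_X$ is a **centre** of $X$ if there is a linear functional $\phi_a$ on $\widehat X$ with $\phi_a(\hat a)=1$ such that the involution
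$$R_aw:=2\phi_a(w)\hat a-w$$
maps $E_X$ into (hence onto) itself.

The origin is a centre, with $R_0(x,t)=(-x,t)$. Note that $R_0\Lambda_sR_0=\Lambda_{-s}$.

**Lemma 2.1.** *Let $a$ be a centre of $X$.*

$1^\circ$ *The functional $\phi_a$ is unique, is positive on $E_X\setminus\{0\}$, and has norm at most $(1-\|a\|)^{-1}$. The set of centres is closed in $\operatorname{int}\mathbb B_X$.*

$2^\circ$ *If $L$ is an order isomorphism, then $[L]a$ is a centre and $R_{[L]a}=LR_aL^{-1}$.*

$3^\circ$ *There are a normed space $X_a$ and an order isomorphism $L:\widehat X\to\widehat{X_a}$ with $[L]a=0$. The space $X_a$ is unique up to linear isometry.*

$4^\circ$ *If $a=(\tanh s)u$ with $s>0$ and $u\in\mathbb S_X$, then there is $u^*\in X^*$ with $u^*(u)=1$ such that $R_a=\Lambda_{2s}R_0=\Lambda_sR_0\Lambda_{-s}$.*

*Proof.* $1^\circ$. Let $\phi,\phi'$ give involutions $R,R'$. Then $(RR')^kw=w+2k(\phi'-\phi)(w)\hat a$ belongs to $E_X$ for all $w\in E_X$ and $k\in\mathbb Z$. As $E_X$ contains no line, $\phi=\phi'$. Positivity follows from $2\phi_a(w)\hat a=w+R_aw$. The norm estimate follows because $\hat a+w\in E_X$ whenever $\|w\|\le1-\|a\|$. If centres $a_n$ converge to $b\in\operatorname{int}\mathbb B_X$, then any weak* cluster point of the bounded sequence $(\phi_{a_n})$ shows that $b$ is a centre.

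$2^\circ$. The involution $LR_aL^{-1}$ has the required form.

$3^\circ$. The set $\{y\in\ker\phi_a\mid\hat a+y\in E_X\}$ is a closed convex neighbourhood of $0$ in $\ker\phi_a$. It is symmetric because $R_a(\hat a+y)=\hat a-y$. It is bounded because $\hat a\pm y\in E_X$ implies $\|y\|\le2$. Let $X_a$ be $\ker\phi_a$ with this unit ball. By $1^\circ$, the inverse of $(y,t)\mapsto y+t\hat a$ is an order isomorphism as required.

For uniqueness, consider an order isomorphism $L$ with $[L]0=0$. By $2^\circ$ we have $LR_0=R_0L$. Thus $L(x,t)=c(Ux,t)$ with $c>0$, and $U$ is a surjective linear isometry.

$4^\circ$. The plane $\Pi$ spanned by $\hat u$ and $\widehat{-u}$ is invariant under $R_a$, which has the eigenvalues $1$ and $-1$ on it. So $R_a$ interchanges the two extreme rays of $E_X\cap\Pi$. Since it fixes $\hat a$, a multiple of $e^s\hat u+e^{-s}\widehat{-u}$, we get
$$R_a\hat u=e^{-2s}\,\widehat{-u},\qquad R_a\widehat{-u}=e^{2s}\hat u.$$
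In particular $R_a(u,0)\neq-(u,0)$, so $\phi_a(u,0)\ne0$. Put $u^*:=\phi_a(\cdot,0)/\phi_a(u,0)$. Then $R_a$ and $\Lambda_{2s}R_0$ agree on $\Pi$ and on $Z\times\{0\}$. ∎

### 2.3 Some known results

**Proposition 2.1** ([1, Th. 2.17], cf. [18]). *Let $n\ge2$, let $D\subseteq\mathbb R^n$ be convex with non-empty interior, and let $F:D\to\mathbb R^n$ be injective and map segments onto segments. Then $F$ is fractional linear, that is, there is $A\in GL_{n+1}(\mathbb R)$ with $A\hat x\in\mathbb P\cdot\widehat{F(x)}$ for all $x\in D$.*

**Proposition 2.2** (Perron-Frobenius, see [5]). *If a linear map of $\mathbb R^n$ leaves a closed, pointed, solid, convex cone invariant, then its spectral radius is an eigenvalue.*

**Proposition 2.3** ([2, Th. 11.5.2], cf. [17]). *Let $w_1,w_2,w_3$ be non-collinear points of the hyperbolic plane, let $\theta$ be the angle of their triangle at $w_3$, and put*
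$$\lambda:=\sinh d(w_1,w_3)\,\sinh d(w_2,w_3)\,\sin\theta.$$
*If the half-turns about these points generate a discrete group and $\lambda<1$, then $\lambda$ equals $\cos(\pi/q)$, $\cos(2\pi/q)$ or $\cos(3\pi/q)$ for an integer $q\ge3$, $q\ge5$ or $q\ge7$, respectively.*

The only such values below $1/2$ are
$$\cos\tfrac{3\pi}7\approx0.2225,\qquad\cos\tfrac{2\pi}5\approx0.3090,\qquad\cos\tfrac{3\pi}8\approx0.3827.\tag{2.2}$$

## 3 On Preservers of Symmetric and Non-Symmetric Cone Separation

### 3.1 Symmetric separation

The first result also shows that it suffices to test cones consisting of one or two rays.

**Theorem 3.1.** *For a bijection $T:\mathbb S_X\to\mathbb S_Y$, the following are equivalent:*

$1^\circ$ *$T$ is an S-preserver.*

$2^\circ$ *For all (not necessarily distinct) $a,b,c,d\in\mathbb S_X$,*
$$[a,b]\cap[c,d]=\emptyset\iff[Ta,Tb]\cap[Tc,Td]=\emptyset.$$

$3^\circ$ *$T$ is the restriction of $[L]$ for some order isomorphism $L:\widehat X\to\widehat Y$.*

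*Proof.* $1^\circ\Rightarrow2^\circ$: Take $C=\mathbb R_+\cdot\{a,b\}$ and $K=\mathbb R_+\cdot\{c,d\}$.

$3^\circ\Rightarrow1^\circ$: By the Hahn-Banach theorem, (S) means that there are $\psi\in\widehat X^*$ and $\delta>0$ with $\psi(\hat x)\ge\delta$ on $B_C$ and $\psi(\hat x)\le-\delta$ on $B_K$. By (2.1), $\psi\circ L^{-1}$ and $\delta/(2\|L\|)$ then serve for $(T[C],T[K])$. The same argument applies to $L^{-1}$.

$2^\circ\Rightarrow3^\circ$: For distinct $a,b\in\mathbb S_X$, call $I=[a,b]$ a *chord* if it contains no third point of $\mathbb S_X$. Equivalently, $(a,b)\subseteq\operatorname{int}\mathbb B_X$. The line through a chord meets $\mathbb B_X$ only in that chord. By $2^\circ$ with $c=d$, the map $I\mapsto I':=[Ta,Tb]$ is a bijection between the chords of $X$ and those of $Y$.

*Step 1: extension to the ball.* Fix $x\in\operatorname{int}\mathbb B_X$. Every point of $\mathbb S_X$ is an endpoint of exactly one chord through $x$. The images of these chords therefore meet pairwise, have no common endpoints, and their endpoints exhaust $\mathbb S_Y$. As $\dim Y\ge3$, they are not contained in a plane.

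Pairwise intersecting lines that are not coplanar pass through one point. Hence the image chords have a unique common point $F(x)$, and it lies in $\operatorname{int}\mathbb B_Y$. The same construction for $T^{-1}$ gives the inverse of $F$. With $F:=T$ on $\mathbb S_X$, we obtain a bijection $F:\mathbb B_X\to\mathbb B_Y$ such that $F(I)=I'$ for every chord $I$.

*Step 2: $F$ is monotone on chords.* Let $x,y$ be distinct inner points of a chord $[a,b]$. Take another chord $[c,d]$ through $y$, and let $J$ be the chord through $x$ with endpoint $c$. We claim that
$$x\in(a,y)\iff J\cap[a,d]\ne\emptyset.$$
If $x\in(a,y)$, then $x$ is in the relative interior of the triangle $acd$, so $J$ meets $[a,d]$. If $x\in(y,b)$, then $J\setminus\{c\}$ and $[a,d]\setminus\{d\}$ lie strictly on opposite sides of the line $cd$ in the plane of that triangle. This proves the claim. The same criterion holds in $Y$, and its right-hand side is preserved by $2^\circ$. So $F$ is monotone on chords. In particular, it maps segments of $\operatorname{int}\mathbb B_X$ onto segments.

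*Step 3: linearization.* By Step 2, $F(\operatorname{conv}A)=\operatorname{conv}F(A)$ for finite $A\subseteq\operatorname{int}\mathbb B_X$. A finite set is affinely dependent exactly when it has two disjoint subsets whose convex hulls meet. So $F$ preserves affine dependence and independence in the open ball.

Let $M\subseteq X$ be a subspace with $2\le\dim M<\infty$. The affine hull of $F(M\cap\operatorname{int}\mathbb B_X)$ then has dimension $\dim M$. Proposition 2.1 gives an injective linear map $L_M:\widehat M\to\widehat Y$ with
$$L_M\hat x\in\mathbb P\cdot\widehat{F(x)}\quad(x\in M\cap\operatorname{int}\mathbb B_X),\qquad L_M\hat0=\widehat{F(0)}.$$
This map is unique. Indeed, if a second one equals $c(x)L_M\hat x$ at $\hat x$, then evaluation at midpoints shows that $c$ is constant.

The maps $L_M$ thus combine to an injective linear map $L:\widehat X\to\widehat Y$ with $L(\operatorname{int}E_X)=\operatorname{int}E_Y$. Hence $L$ is onto. Since $E_X=\{w\mid w+\operatorname{int}E_X\subseteq\operatorname{int}E_X\}$, and likewise in $Y$, it is an order isomorphism. Finally, $[L]=F$ on the open ball and both maps are continuous along chords, so $[L]=T$ on $\mathbb S_X$. ∎

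**Corollary 3.1.** *Up to linear isometry, the spaces S-equivalent to $X$ are exactly the spaces $X_a$, where $a$ is a centre of $X$. Every S-preserver has the form*
$$T(ru+z)=U\left(\frac{(r-v)u+\sqrt{1-v^2}\,z}{1-vr}\right)\qquad(ru+z\in\mathbb S_X,\ z\in Z),\tag{3.1}$$
*where $U:X\to Y$ is an isomorphism of normed spaces, $v\in[0,1)$, $u\in\mathbb S_X$, and $Z$ is a closed hyperplane complementary to $\mathbb Ru$.*

*Proof.* The first assertion follows from Theorem 3.1 and Lemma 2.1 ($2^\circ$, $3^\circ$). Let $T$ be induced by $L$, and write the centre $[L]^{-1}0$ as $vu$ with $v=\tanh s\ge0$. By Lemma 2.1 ($2^\circ$, $4^\circ$) we have $L\Lambda_sR_0=R_0L\Lambda_s$, where $(u,u^*)$ is arbitrary if $s=0$. Hence $L\Lambda_s(x,t)=c(Ux,t)$ for some $c>0$ and some isomorphism $U$. Evaluating $L=(L\Lambda_s)\Lambda_{-s}$ at $(ru+z,1)$ gives (3.1). ∎

### 3.2 Non-symmetric separation

**Theorem 3.2.** *A bijection $T:\mathbb S_X\to\mathbb S_Y$ is an N-preserver if and only if it is the restriction of a linear isometry of $X$ onto $Y$.*

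*Proof.* Sufficiency is clear. Let $T$ be an N-preserver. By (1.1) and Theorem 3.1, it is induced by an order isomorphism $L$.

For $a,b\in\mathbb S_X$, the cone $C=\mathbb R_+\cdot\{a,b\}$ satisfies (N) with some $K$ if and only if $b\ne-a$. Indeed, $0\in S_C$ if $b=-a$, and otherwise $K=\mathbb R_+\cdot\{-a\}$ works. Therefore $T(-a)=-Ta$.

So $[L]$ maps diameters onto diameters, which gives $L\hat0=c\hat0$ with $c>0$. By (2.1),
$$2c\,\hat0=\mu(a)(Ta,1)+\mu(-a)(-Ta,1).$$
Thus $\mu(a)=c$ and $L(a,0)=c(Ta,0)$ for all $a\in\mathbb S_X$, which proves the assertion. ∎

**Remark 3.1.** Both theorems fail in dimension two. In a strictly convex plane, (S) says that $B_C$ and $B_K$ lie in disjoint closed arcs. Condition (N) says in addition that the first arc can be chosen without antipodal points. So every odd homeomorphism between strictly convex unit circles preserves both conditions.

## 4 Existence of Different Norms with the Same Symmetric Cone Separation

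By Corollary 3.1, S-equivalent spaces are isomorphic. Up to arbitrarily small perturbations, this is the only restriction, even for countably many spaces at once.

**Theorem 4.1.** *Let $(\|\cdot\|_k)_{k\in\mathbb N}$ be equivalent norms on $X$, and let $\varepsilon_k\in(0,1)$. Then there are norms $|\cdot|_k$ on $X$ with*
$$(1-\varepsilon_k)|x|_k\le\|x\|_k\le(1+\varepsilon_k)|x|_k\qquad(x\in X)\tag{4.1}$$
*such that the spaces $(X,|\cdot|_k)$ are pairwise S-equivalent.*

*Proof.* Let $\mathbb B_k$ be the unit ball of $\|\cdot\|_k$. We construct one convex cone in $\widehat X$ which, for each $k$, is a linear image of a norm cone close to $\operatorname{cone}\mathbb B_k$.

*Step 1: separated neighbourhoods.* Choose $e_0,e_1,e_2\in\widehat X$ with biorthogonal functionals $\xi_0,\xi_1,\xi_2\in\widehat X^*$. With $\theta_k:=2^{-k}$, put
$$v_k:=e_0+\theta_ke_1+\theta_k^2e_2,\qquad\psi_k:=\theta_k^2\xi_0-2\theta_k\xi_1+\xi_2.$$
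Then $\psi_k(v_j)=(\theta_k-\theta_j)^2$. This vanishes for $j=k$ and is at least $\frac14\max\{\theta_j,\theta_k\}^2$ otherwise. Let $V_j$ be the ball about $v_j$ of radius $\theta_j^2/(8\sup_k\|\psi_k\|)$. The union of these balls is bounded, and
$$\psi_k\ge\theta_k^2/8\quad\text{on }V_j\text{ for all }j\ne k.\tag{4.2}$$

*Step 2: positioning the $k$-th ball.* Fix $k$. Choose $u$ with $\|u\|_k=1$ and $u^*\in X^*$ with $u^*(u)=1=\sup_{\mathbb B_k}u^*$. We regard the coordinates $p,q$ of Section 2.2 as functionals on $\widehat X$.

Write $\widehat X=\mathbb Rv_k\oplus\mathbb Rv'\oplus Z'$, where $\psi_k(v')=1$ and $Z'\subseteq\ker\psi_k$ is closed. Closed subspaces of equal finite codimension are isomorphic, so there is an isomorphism $J:Z\to Z'$. Then $A\langle p,q,z\rangle:=pv_k+qv'+Jz$ is an automorphism of $\widehat X$ with $A\hat u=v_k$ and $q\circ A^{-1}=\psi_k$. As $s\to\infty$, we have in operator norm
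$$e^{-s}A\Lambda_s\to p(\cdot)\,v_k,\qquad e^{-s}(A\Lambda_s)^{-1}\to\psi_k(\cdot)\,\widehat{-u}.\tag{4.3}$$

Consider the sets
$$N_k:=u+\varepsilon_k\mathbb B_k,\qquad D_k:=\{x\in(1+\varepsilon_k)\mathbb B_k\mid u^*(x)\ge-1+\varepsilon_k\}.$$
The bounded set $D_k$ contains $N_k$ and $(1-\varepsilon_k)\mathbb B_k$, and $p(\hat x)\ge\varepsilon_k/2$ on it. Moreover, $\operatorname{cone}(-N_k)$ is a neighbourhood of $\widehat{-u}$. Put $P_j:=\mathbb R_+\cdot V_j$. By (4.2) and (4.3), for $s$ large enough, $G_k:=A\Lambda_s$ satisfies
$$G_k(\operatorname{cone}D_k)\subseteq P_k,\qquad P_j\subseteq G_k(\operatorname{cone}(-N_k))\quad\text{for all }j\ne k.\tag{4.4}$$

*Step 3: an invariant cone.* Define
$$\sigma_k:=G_kR_0G_k^{-1},\qquad I_k:=G_k\big(\operatorname{cone}((1-\varepsilon_k)\mathbb B_k)\big),\qquad O_k:=G_k\big(\operatorname{cone}((1+\varepsilon_k)\mathbb B_k)\big).$$
The involution $\sigma_k$ preserves $I_k$ and $O_k$. From (4.4) we get, for $j\ne k$,
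$$I_k\subseteq P_k\cap O_k,\qquad P_j\subseteq O_k,\qquad\sigma_kP_j\subseteq P_k\cap O_k.\tag{4.5}$$

Let $\Gamma$ be the group generated by all $\sigma_k$. Each set $\gamma I_j$ with $\gamma\in\Gamma$ can be written as $\sigma_{i_m}\cdots\sigma_{i_1}I_{i_0}$, where $m\ge0$, $i_0=j$ and consecutive indices differ. By (4.5) and induction on $m$, it lies in $P_{i_m}\cap O_{i_m}$, and hence in $O_k$ for every $k$.

The closed convex hull $E$ of all the sets $\gamma I_j$ is therefore a $\Gamma$-invariant cone with $I_k\subseteq E\subseteq O_k$ for every $k$. So $G_k^{-1}E$ is a closed, convex, $R_0$-invariant cone lying between the cones over $(1-\varepsilon_k)\mathbb B_k$ and $(1+\varepsilon_k)\mathbb B_k$. It is thus the norm cone of a norm $|\cdot|_k$ satisfying (4.1). The maps $G_k^{-1}G_j$ are order isomorphisms between these norm cones, and Theorem 3.1 completes the proof. ∎

**Corollary 4.1.**

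$1^\circ$ *For every $n\ge3$, some S-equivalence class is dense in the Banach-Mazur compactum of $n$-dimensional spaces.*

$2^\circ$ *A real parameter of normed spaces that is continuous for the Banach-Mazur distance is invariant under S-equivalence if and only if it is invariant under isomorphism.*

*Proof.* For $1^\circ$, apply Theorem 4.1 with $\varepsilon_k\to0$ to a sequence in which each member of a countable dense set of norms occurs infinitely often. For $2^\circ$, sufficiency follows from Corollary 3.1. For necessity, apply Theorem 4.1 to two given equivalent norms and let $\varepsilon_1,\varepsilon_2\to0$. ∎

## 5 On the Number of Norms with the Same Symmetric Cone Separation

A vector $u\in\mathbb S_X$ is called **Hilbertian** if $X=\mathbb Ru\oplus_2Z$ for some closed hyperplane $Z$. In that case
$$E_X=\{\langle p,q,z\rangle\mid p,q\ge0,\ 4pq\ge\|z\|^2\}$$
is invariant under all boosts $\Lambda_s$, so $X_a\cong X$ for every $a\in(-u,u)$. A centre $a\ne0$ is called **exceptional** if $a/\|a\|$ is not Hilbertian. Only exceptional centres can produce new isometry types.

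### 5.1 Spaces determined by symmetric separation

**Lemma 5.1.** *Let $a=(\tanh s)u$ be a centre with $s>0$ and $u\in\mathbb S_X$. Let $u^*$ be as in Lemma 2.1 ($4^\circ$), and let $Z=\ker u^*$.*

$1^\circ$ *For all $z\in Z$,*
$$1+e^{-4s}\|z\|^2\le\|u+z\|^2\le1+e^{4s}\|z\|^2.\tag{5.1}$$
*In particular, $u^*$ is the only norming functional of $u$, and $u$ is the only point of $\mathbb B_X$ at which $u^*=1$.*

$2^\circ$ *If the centres in $\mathbb Ru$ accumulate at $0$, then $u$ is Hilbertian.*

$3^\circ$ *If the limit*
$$\lim_{\tau\downarrow0}\tau^{-2}(\|u+\tau z\|-1)\tag{5.2}$$
*exists in $[0,\infty]$ for every $z\in Z$, then $u$ is Hilbertian.*

*Proof.* $1^\circ$. Put $\omega:=e^{2s}$ and $f(z):=\inf\{q\mid\langle1,q,z\rangle\in E_X\}$. The map $\omega\Lambda_{-2s}=\omega R_0R_a$ is an order automorphism, and it sends $\langle1,q,z\rangle$ to $\langle1,\omega^2q,\omega z\rangle$. Since $p+q\ge0$ on $E_X$, iterating it shows that $f\ge0$. The function $f$ is convex, and $\langle1,q,z\rangle\in E_X$ exactly when $q\ge f(z)$. Using also $\langle1,1,z\rangle=(z,2)$, we obtain
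$$f(\omega z)=\omega^2f(z),\qquad f(z)\le1\iff\|z\|\le2.\tag{5.3}$$
If $2\omega^{k-1}<\|z\|\le2\omega^k$ with $k\in\mathbb Z$, then $\omega^{2k-2}<f(z)\le\omega^{2k}$. Hence
$$\omega^{-2}\|z\|^2\le4f(z)\le\omega^2\|z\|^2.$$
In particular $f$ is finite, and so it is continuous on lines.

Let $m:=\|u+z\|$. For $t>0$ we have $(u+z,t)=\langle\frac{t+1}2,\frac{t-1}2,z\rangle$. So $t\ge m$ if and only if $\frac{t-1}{t+1}\ge f(\frac{2z}{t+1})$. By continuity, equality holds at $t=m$, that is,
$$m^2-1=(m+1)^2f\Big(\frac{2z}{m+1}\Big).\tag{5.4}$$
The bounds for $f$ now give (5.1). The lower bound in (5.1) shows that $u^*$ has norm one and exposes $u$. The upper bound shows that every norming functional of $u$ vanishes on $Z$.

$2^\circ$. The set of centres is symmetric, and by $1^\circ$ all centres in $(0,u)$ give the same $Z$. Let $s\to0$ in (5.1).

$3^\circ$. Put $m:=\|u+\tau z\|$ and $\theta:=2\tau/(m+1)$. By (5.4), $(m^2-1)/\tau^2=4f(\theta z)/\theta^2$. Here $\theta$ depends continuously on $\tau$ and $\theta/\tau\to1$. So $f(\theta z)/\theta^2$ has a limit as $\theta\downarrow0$. This quotient is invariant under $\theta\mapsto\omega\theta$, hence constant. Now (5.3) gives $4f(z)=\|z\|^2$, and (5.4) gives $\|u+z\|^2=1+\|z\|^2$ for all $z\in Z$. ∎

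**Theorem 5.1.** *Assume that the limit (5.2) exists in $[0,\infty]$ whenever $u$ is a smooth extreme point of $\mathbb B_X$ and $z$ lies in the kernel of its norming functional. Then every space S-equivalent to $X$ is linearly isometric to $X$. The assumption holds for:*

- *spaces whose norm is twice differentiable along every line missing the origin;*
- *subspaces of $L_p(\nu)$, $1<p<\infty$;*
- *the spaces $L_1(\nu)$, the spaces $C(\Omega)$ with $\Omega$ compact Hausdorff, and finite-dimensional polyhedral spaces.*

*Proof.* By Lemma 5.1 ($1^\circ$, $3^\circ$), $X$ has no exceptional centre, so Corollary 3.1 gives the conclusion. The first class clearly satisfies the assumption, and the third has no smooth extreme points.

For the second class, $\tau^{-2}(\|u+\tau z\|^p-1)=\int g_\tau\,d\nu$, where
$$g_\tau:=\tau^{-2}\big(|u+\tau z|^p-|u|^p-p\tau|u|^{p-1}\operatorname{sgn}(u)\,z\big)\ge0.$$
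As $\tau\downarrow0$, $g_\tau$ converges pointwise to a function $g$ with values in $[0,\infty]$. If $p\ge2$ and $\tau\le1$, then $g_\tau\le p^2(|u|+|z|)^p$, and dominated convergence applies. If $p<2$, then $g_\tau\le c_pg$ for a constant $c_p$, because $\xi^{-2}(|1+\xi|^p-1-p\xi)$ is bounded on $\mathbb R\setminus\{0\}$. Dominated convergence applies if $g$ is integrable, and Fatou's lemma gives the limit $\infty$ otherwise. ∎

### 5.2 A sharp gap for exceptional centres

Put
$$\rho:=\sqrt{1-16\cos^2(3\pi/7)}\approx0.4558.$$

**Theorem 5.2.** *If $X$ has linearly independent centres $a_1,a_2$ of norm less than $\rho$, then every unit vector in their span is Hilbertian. In particular, all exceptional centres of norm less than $\rho$ lie on one line through the origin. The constant $\rho$ is optimal in every dimension, finite or infinite.*

*Proof.* Optimality is shown in Example 5.2. Put $\kappa:=\cos(3\pi/7)$ and $\rho=\tanh s_0$, so that $\cosh s_0=1/(4\kappa)$ and $\sinh^2s_0<0.27$. Write $\|a_i\|=\tanh s_i$ with $0<s_i<s_0$ for $i=1,2$, and let $a_3:=0$.

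Let $M:=\operatorname{span}\{a_1,a_2\}$. The space $W:=\widehat M$ has the basis $\hat a_1,\hat a_2,\hat a_3$ and is invariant under each $R_{a_i}$. Denote the restrictions of $R_{a_i}$ and $\phi_{a_i}$ to $W$ by $R_i$ and $\phi_i$. Each $R_i$ has determinant $1$ and preserves $E_X\cap W$.

*Step 1: traces.* Put
$$m_{ij}:=\phi_i(\hat a_j)>0,\quad c_{ij}:=\sqrt{m_{ij}m_{ji}},\quad\Sigma:=c_{12}^2+c_{13}^2+c_{23}^2,\quad c:=c_{12}c_{13}c_{23}.$$
Expanding the product gives $\operatorname{tr}(R_iR_3)=4c_{i3}^2-1$. By Lemma 2.1 ($4^\circ$), $R_iR_3$ has the eigenvalues $e^{2s_i},1,e^{-2s_i}$. So $c_{i3}=\cosh s_i$ for $i=1,2$. Consequently,
$$\Delta:=\det(c_{ij})=1+2c-\Sigma=\sinh^2s_1\sinh^2s_2-(c_{12}-c_{13}c_{23})^2<1.$$
For $g:=R_1R_2R_3$, the same expansion gives
$$\operatorname{tr}g=8m_{12}m_{23}m_{31}-4\Sigma+3,\qquad\operatorname{tr}g^{-1}=8m_{21}m_{32}m_{13}-4\Sigma+3.$$
The two triple products have geometric mean $c$. So one of these traces is at most $4\Delta-1<3$.

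Suppose the eigenvalues of $g$ do not all have the same modulus. Proposition 2.2, applied to $g$ and $g^{-1}$, then gives two distinct positive eigenvalues. The third is positive because $\det g=1$. By the inequality of arithmetic and geometric means, both traces are at least $3$, a contradiction.

Hence all eigenvalues have modulus $1$, and one of them equals $1$. Thus $\operatorname{tr}g=\operatorname{tr}g^{-1}\ge-1$, which means that
$$m_{12}m_{23}m_{31}=m_{21}m_{32}m_{13}=c\qquad\text{and}\qquad\Delta\ge0.\tag{5.5}$$

*Step 2: an invariant Lorentzian form.* Put $t_i:=m_{i3}/c_{i3}$ and $w_i:=t_i\hat a_i$. Then $\phi_i(w_j)/t_i=c_{ij}$ for all $i,j$. This is immediate unless $\{i,j\}=\{1,2\}$, where it follows from (5.5). So the symmetric bilinear form given by $\beta(w_i,w_j):=c_{ij}$ satisfies
$$\phi_i=t_i\,\beta(w_i,\cdot),\qquad R_iw=2\beta(w_i,w)w_i-w.$$

Suppose $\Delta=0$. Then the $\phi_i$ vanish at a common non-zero vector, which has the form $(z,0)$ because $\phi_3$ is the last coordinate. The norming functionals of $a_1/\|a_1\|$ and $a_2/\|a_2\|$ both vanish at $z$, so they agree on $M$ up to sign. By Lemma 5.1 ($1^\circ$), $a_1$ and $a_2$ are then proportional, a contradiction.

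Thus $\Delta>0$. Since $c_{13}>1$, the form $\beta$ has signature $(+,-,-)$. As all $c_{ij}$ are positive, the $w_i$ lie on one sheet $\mathbb H$ of the hyperboloid $\beta(w,w)=1$. In the hyperbolic plane $\mathbb H$, the $R_i$ are the half-turns about the non-collinear points $w_i$, and $d(w_i,w_3)=s_i$ for $i=1,2$.

*Step 3: the group $\Gamma:=\langle R_1,R_2,R_3\rangle$ is not discrete.* Suppose it is. The number $\lambda$ of Proposition 2.3 is less than $\sinh^2s_0<0.27$, so $\lambda=\kappa$ by (2.2).

The group also contains the half-turn $R_1R_3R_1$ about $R_1w_3$. This point lies on the geodesic ray from $w_3$ through $w_1$, at distance $2s_1$ from $w_3$. The triple $R_1w_3,w_2,w_3$ therefore has the invariant $\lambda'=2\kappa\cosh s_1$. But
$$0.44<2\kappa<\lambda'<2\kappa\cosh s_0=\tfrac12,$$
which contradicts (2.2).

*Step 4: conclusion.* The group $\Gamma$ acts irreducibly on $W$. Indeed, an invariant line would, for each $i$, either contain $w_i$ or be $\beta$-orthogonal to it. This is impossible since $c_{ij}\ne0$ and $\Delta\ne0$. Invariant planes are excluded by passing to orthogonal complements.

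By Step 3, the closure of $\Gamma$ in $SO_0(\beta)$ has a non-zero, $\Gamma$-invariant Lie algebra. The adjoint representation of $SO_0(\beta)$ is isomorphic to $W$. Hence $\Gamma$ is dense in $SO_0(\beta)$, and $\Gamma w_3$ is dense in $\mathbb H$.

For $\gamma\in\Gamma$, the functional $\beta(\gamma w_3,\cdot)=\phi_3\circ\gamma^{-1}$ is non-negative on $E_X\cap W$. Since the Lorentz cone is self-dual,
$$E_X\cap W\subseteq\operatorname{cl}(\mathbb P\cdot\mathbb H)=\operatorname{cl}(\mathbb P\cdot\Gamma w_3).$$
Each $\gamma$ is the restriction of an order automorphism of $\widehat X$, so $\gamma w_3\in\mathbb P\cdot\hat b$ for a centre $b$ of $X$. The centres are therefore dense in $M\cap\operatorname{int}\mathbb B_X$, and by Lemma 2.1 ($1^\circ$) they fill this set. Lemma 5.1 ($2^\circ$) completes the proof. ∎

The next result shows that, in separable spaces, the countably infinite families provided by Theorem 4.1 have the largest possible cardinality.

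**Theorem 5.3.** *The number of isometry types of spaces S-equivalent to $X$ is at most the density character of $X$. In particular, it is at most countable if $X$ is separable. Countably infinite classes occur in every finite dimension $n\ge3$.*

*Proof.* Let $a$ be a centre, put $Y:=X_a$, and take $L$ as in Lemma 2.1 ($3^\circ$). By Theorem 5.2, the exceptional centres of $Y$ near $0$ lie on one line. By Lemma 5.1 ($2^\circ$), they do not accumulate at $0$. So $Y_b\cong Y$ for all centres $b$ of $Y$ near $0$.

Since $[L]$ is continuous and $X_{a'}\cong Y_{[L]a'}$ for every centre $a'$ of $X$, the isometry type of $X_{a'}$ is locally constant in $a'$. The types thus partition the set of centres into relatively open sets. The number of these sets cannot exceed the density character of $X$, and Corollary 3.1 gives the bound. The last assertion follows from Corollary 4.1 ($1^\circ$). ∎

### 5.3 Examples

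Both examples use the following identity. If $f(\tanh s)=h(s)/\cosh s$, then
$$f''(\tanh s)=(h''(s)-h(s))\cosh^3s.\tag{5.6}$$
The first example shows that smoothness and strict convexity do not suffice in Theorem 5.1.

**Example 5.1.** Let $n\ge3$, and let $X_\pm$ be $\mathbb R\times\mathbb R^{n-1}$ with the unit ball
$$\operatorname{cl}\big\{(r,z)\ \big|\ |r|<1,\ \|z\|_2\le f_\pm(r)\big\},\qquad f_\pm(r):=\sqrt{1-r^2}\,\big(3\pm\cos(\operatorname{artanh}r)\big).$$
By (5.6), these balls are strictly convex. Let $u=(1,0)$, and let $u^*$ be the first coordinate. The boost $\Lambda_\pi$ maps $E_{X_\pm}$ onto $E_{X_\mp}$, so the two spaces are S-equivalent.

The involution $\Lambda_{2\pi}R_0$ shows that $(\tanh\pi)u$ is a centre of both spaces. It is exceptional, because $f_\pm$ is not a multiple of $\sqrt{1-r^2}$. By Lemma 5.1, both norms are differentiable but not twice differentiable at $\pm u$, while they are $C^\infty$ off the axis $\mathbb Ru$. A linear isometry would therefore preserve this axis and the hyperplane $\ker u^*$. Then $f_+/f_-$ would be constant, which is false. So $X_+\not\cong X_-$.

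**Example 5.2** (optimality of $\rho$). Let $\mathbb H=\{(x,t)\in\mathbb R^2\times\mathbb P\mid t^2-\|x\|_2^2=1\}$, and let $G$ be the orientation-preserving $(2,3,7)$ triangle group. Place its triangle so that the vertex of order two is $w_3=(0,1)$. The vertex of order three is at distance $\ell$ from $w_3$, where $\cosh\ell=\cos(\pi/7)/\sin(\pi/3)$.

The rotations about that vertex carry $w_3$ to points $w_1,w_2$, which are also fixed by half-turns in $G$. The triangle $w_1w_2w_3$ is equilateral, and its side $s$ satisfies
$$\cosh s=\tfrac32\cosh^2\ell-\tfrac12=\tfrac12+\cos\tfrac{2\pi}7=\frac1{4\cos(3\pi/7)}.$$
The last equality follows from $\cos\frac\pi7+\cos\frac{3\pi}7+\cos\frac{5\pi}7=\frac12$. Hence $\tanh s=\rho$.

Summing the translates of a small bump function at $w_3$ gives a smooth $G$-invariant function $h_0\ge0$ on $\mathbb H$ that is non-constant on each side of this triangle. Since $G$ is cocompact, $h_0$ and its Hessian are bounded. So for small $\varepsilon>0$, the function $h:=1+\varepsilon h_0$ satisfies $h''\le h$ along all unit speed geodesics.

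Extend $h$ positively homogeneously to the Lorentz cone $\mathcal L:=\operatorname{cl}(\mathbb P\cdot\mathbb H)$, with value $0$ on its boundary. The extension is continuous. It is concave by (5.6), applied in each plane through the origin that meets $\mathbb H$. For any normed space $V\ne\{0\}$, the set
$$E:=\{(w,y)\in\mathcal L\times V\mid\|y\|\le h(w)\}$$
is thus a closed convex cone, invariant under $(w,y)\mapsto(\gamma w,\pm y)$ for all $\gamma\in G$.

The half-turn about $w_3$, combined with $y\mapsto-y$, shows that $E$ is the norm cone of an equivalent norm on $X:=\mathbb R^2\times V$. This norm is Euclidean on $\mathbb R^2$. In the same way, the half-turns about $w_1,w_2$ give linearly independent centres $a_1,a_2\in\mathbb R^2$ of norm exactly $\rho$.

The norming functional of $u_i:=a_i/\rho$ vanishes on $V$. If $u_i$ were Hilbertian, then $\mathbb Ru_i\times V$ would be an $\ell_2$-sum, and $h$ would be constant on the geodesic through $w_3$ and $w_i$. Hence both centres are exceptional, and Theorem 5.2 fails for every constant larger than $\rho$.

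## 6 Conclusions

Although (1.1) ties the two separation concepts closely together, they retain very different amounts of information. Non-symmetric separation determines the space up to linear isometry. Symmetric separation determines the isomorphism class, but no continuous parameter beyond it. It leaves one isometry type for the spaces of Theorem 5.1, and at most countably many for any separable space.

Two questions remain open. We do not know whether the bound in Theorem 5.3 is attained for every uncountable density character. It would also be of interest to describe the maps that preserve (S) or (N) in one direction only.
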